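\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1} $-$ }
\newcommand{\CQFD}{\hfill\rule{2mm}{2mm}\medbreak\par}
\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\bf MINIMAX ESTIMATION OF THE CONDITIONAL TAIL INDEX\\
OVER CONVEX CLASSES, AND THE CRITICAL VALUE $\rho=-1$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} $-$ We study the minimax risk, in empirical quadratic loss, for the tail index of a Pareto-type distribution with deterministic covariates in an arbitrary space. The tail index and the log-median lie in a bounded symmetric convex class containing constants. Above level $z$, the log-increments of the slowly varying function lie in a smaller such class, of uniform radius $z^\rho$. The quantile function grows between two powers. No smoothness or entropy condition is imposed on the classes. If $\rho\leq-1$, the risk equals, up to a logarithmic factor, the supremum over $z$ of the minimax risk of Gaussian regression on the class of level $z$ with noise variance $z$. If $-1<\rho<0$, this formula fails for some classes, because a few design points with heavier tails can conceal the tail index of all the others. We prove an upper bound with one additional term, whose exponent is sharp as the constant of the model tends to infinity.

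\section{Introduction}

The tail index $\gamma$ of a heavy-tailed variable $Y$ determines how its quantiles are extrapolated beyond the data. The accuracy with which it can be estimated depends on a second order parameter $\rho<0$: the best rate is $n^{-|\rho|/(1+2|\rho|)}$, see Hall and Welsh~\cite{HW} and Drees~\cite{Drees}. When $Y$ is observed together with a covariate $x$, the target becomes a function $\gamma(x)$, and the problem is also one of nonparametric regression.

Gardes and Girard~\cite{GG} estimate $\gamma(x)$ by weighted log-spacings in a moving window, for a deterministic design in any metric space. Their Corollary~2 links the two problems. For an exact Pareto distribution and a H\"older index on $\R^p$, their estimator nearly reaches the regression rate of Stone~\cite{Stone}. Local methods were developed further in~\cite{DGG,dHZ,LP}. Rates are also known for single-index~\cite{Y1}, additive~\cite{Y2} and sparse~\cite{STW} models, and a location-scale model with a constant index is studied in~\cite{ADDG}. Each of these works treats one particular structure. In Gaussian regression, by contrast, the minimax risk is known for every bounded convex class, see~\cite{Neykov} and the earlier theory in~\cite{Birge,YB}. We are not aware of such a result for the tail index.

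We ask how far the link found in~\cite{GG} extends when the slowly varying function is unknown and the class of functions is arbitrary. The tail index and the log-median are assumed to lie in a multiple of a bounded symmetric convex class $\G_1$. The departure from the Pareto model above level $z$ lies in a multiple of a class $\G_z\subset\G_1$ of uniform radius $z^\rho$. Under a growth condition on the quantile function, and for $\rho\leq-1$, we prove that the minimax risk in empirical quadratic loss is, up to a logarithmic factor,
\begin{equation}\label{formula}
\sup_{z\geq1}\ \{\mbox{minimax risk of regression on $\G_z$ with noise variance $z$}\}.
\end{equation}
The constants do not depend on the sample size, the design or the classes. Known minimax bounds for regression can thus be transferred to the tail index.

The restriction $\rho\leq-1$ is necessary. For each $\rho\in(-1,0)$, there are classes with the same regression risks, up to constants, whose tail index risks differ by a power of $n$. We find the whole range of possible exponents, in the limit where the constant of the model is large. For instance, take functions of bounded variation on a planar grid and $\rho=-1/2$. Regression and unconditional tail index estimation both have exponent $1/4$, whereas the conditional tail index has exponent $1/6$.

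The estimators are built in Section~\ref{secest}. They search over finite nets, and we make no claim of computational efficiency. Section~\ref{secmain} contains the general bounds. Particular classes, the range $-1<\rho<0$ and the case of an unknown $\rho$ are discussed in Section~\ref{secdisc}. Section~\ref{secproofs} gathers the proofs.

\section{Estimators of the conditional tail index}\label{secest}

Let $x_1,\dots,x_n$ be distinct non random points of a set $E$. We observe independent positive variables $Y_i$ with distribution functions $F(.,x_i)$, and we write
$$
U(z,x)=\inf\{y:F(y,x)\geq1-1/z\}=z^{\gamma(x)}\ell(z,x),
$$
where $\ell(.,x)$ is slowly varying. A function on the design is identified with a vector of $\R^n$. We put $\langle f,g\rangle=n^{-1}\sum_if(x_i)g(x_i)$ and $\|g\|^2=\langle g,g\rangle$, and $\one$ is the constant function equal to one. A set $K\subset\R^n$ is called a {\it class of radius $a$} if it is closed, convex and symmetric, and $a\one\in K\subset[-a,a]^n$.

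Throughout, we fix $\rho<0$, $\beta=-\rho$, a constant $A\geq2$, and a non-increasing family $(\G_z)_{z\geq1}$ in which $\G_z$ is a class of radius $z^\rho$.

\paragraph{Nets.} For a class $K$, let $N(K,\eta)$ be the largest number of points of $K$, with mutual distances at least $\eta$, lying in a closed ball of radius $4\eta$ centered in $K$. Define
$$
\eps(K,\sigma)=\inf\{\eta>0:\ \log N(K,\eta)\leq n\eta^2/\sigma^2\}.
$$
Let $\Net(K,\sigma)$ be a maximal subset of $K$ with mutual distances at least $2\eps(K,\sigma)$. Every point of $K$ is within $2\eps(K,\sigma)$ of this set. Put
$$
J=\left\lfloor\frac{\log n}{1+2\beta}\right\rfloor,\qquad
\Net_j=\Net(\G_{e^j},e^{j/2}),\qquad \eps_j=\eps(\G_{e^j},e^{j/2}),\qquad 0\leq j\leq J.
$$

\paragraph{Thresholds.} For $k=1,\dots,J+2$ and $q\in\R^n$, let $\xi_k(q)$ be the vector with coordinates
$$
q(x_i)+e^k(\log Y_i-q(x_i))_+ .
$$
Let $\hat q_k$ minimize $\langle\one,\xi_k(q)\rangle$ over $q\in3Ak\,\Net_0$, and set $\hat\xi_k=\xi_k(\hat q_k)$. This is a quantile regression of order $1-e^{-k}$, written as in~\cite{RU}. When $q$ ranges over the constants, the average of $\hat\xi_k-\hat q_k$ is essentially a Hill statistic. The variables $\hat\xi_k$ are the orthogonal responses of expected shortfall regression, see~\cite{Olma} and the references therein.

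\paragraph{Increments.} Define
$$
D_0=\hat\xi_2-\hat\xi_1,\qquad D_j=\hat\xi_{j+2}-2\hat\xi_{j+1}+\hat\xi_j\quad(1\leq j\leq J).
$$
Let $\hat d_j$ be a point of $6A\,\Net_j$ closest to $D_j$, and $\hat M_1$ a point of $6A\,\Net_0$ closest to $\hat\xi_1$. The estimators of the tail index and of the extreme quantiles are
\begin{equation}\label{est}
\hat\gamma_n=\sum_{j=0}^J\hat d_j,\qquad
\log\hat U_n(z,.)=\hat M_1+\sum_{j=0}^J(\log z-2-j)\,\hat d_j .
\end{equation}
The term $\hat d_0$ is a biased estimate from a low threshold. Each further term is a correction, based on fewer exceedances and fitted in a smaller class. This use of a telescoping sum is borrowed from multilevel Monte Carlo methods~\cite{Giles}. The sample is not split: for an arbitrary class, one part of a fixed design may say little about the rest.

\section{Main results}\label{secmain}

\paragraph{Assumptions on the conditional distribution.}
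\begin{itemize}
\item[{\bf (A.1)}] For all $i$, $z\geq2$ and $\lambda\geq1$, $\ \lambda^{1/A}\leq U(\lambda z,x_i)/U(z,x_i)\leq\lambda^A$.
\item[{\bf (A.2)}] The functions $\gamma$ and $\log U(2,.)$ belong to $A\G_1$.
\item[{\bf (A.3)}] For all $z\geq2$ and $1\leq\lambda\leq e$, $\ \log\big(\ell(\lambda z,.)/\ell(z,.)\big)\in A\G_z$.
\end{itemize}
Condition {\bf (A.3)} is a second order condition which also describes how the bias depends on the covariate. It does not require the normalized bias to converge. A class $\G$ of radius one generates two natural families.

The first is $\G_z=\G\cap[-z^\rho,z^\rho]^n$. It asks separately for regularity in $x$ and for decay in $z$, in the spirit of~\cite{GG}.

The second is $\G_z=z^\rho\G$. It covers the models $\log\ell(z,x)=c(x)+z^\rho h(z,x)$ in which $\gamma$, $c$ and all the $h(z,.)$ lie in a fixed multiple of $\G$. Examples are the Fr\'echet distribution ($\rho=-1$) and the Burr distribution with parameter $\rho$, whenever their index and log-scale lie in a multiple of $\G$.

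\paragraph{The risks.} The minimax risk for the tail index is
$$
R_n=\inf_{\hat\gamma}\sup_F\big(\E\|\hat\gamma-\gamma\|^2\big)^{1/2},
$$
the supremum being over the distributions satisfying {\bf (A.1)}--{\bf (A.3)}. Let $r(K,\sigma)$ be the same quantity for estimating $g\in K$ from $g(x_i)+\sigma W_i$, $i=1,\dots,n$, with independent standard Gaussian $W_i$. We write
$$
\psi(z)=r(\G_z,z^{1/2}),\qquad\Psi=\sup_{z\geq1}\psi(z),
$$
so that $\Psi$ is the quantity~(\ref{formula}). Note that $\psi(z)\leq z^\rho\leq1$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $A$ and $\rho$.

\begin{Theo}\label{upper}
Suppose {\bf (A.1)}--{\bf (A.3)} hold. Then, for every $n$,
$$
\big(\E\|\hat\gamma_n-\gamma\|^2\big)^{1/2}\leq
C\sum_{j\geq0}\psi(e^j)+C\,\psi(1)^{2\beta/(1+\beta)}\log^2\frac{e}{\psi(1)} .
$$
For every $z\geq e\,n^{1/(1+2\beta)}$, the same bound holds for
$$
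\big(\E\|\log\hat U_n(z,.)-\log U(z,.)\|^2\big)^{1/2}/\log z .
$$
\end{Theo}

\begin{Theo}\label{lower}
For every $n$, $R_n\geq c\,\Psi$.
\end{Theo}

\noindent Together, these bounds give the announced formula.

\begin{Coro}\label{main}
The following holds for every design and every family $(\G_z)$ as in Section~\ref{secest}.
\begin{itemize}
\item[(i)] If $\rho<-1$, then $c\,\Psi\leq R_n\leq C\sum_{j\geq0}\psi(e^j)$, and this sum is at most $C\,\Psi\log(e/\Psi)$.
\item[(ii)] If $\rho=-1$, then $c\,\Psi\leq R_n\leq C\,\Psi\log^2(e/\Psi)$.
\item[(iii)] For all $\rho<0$, $\ c\,\psi(1)\leq R_n\leq C\,\psi(1)^{2\beta/(1+2\beta)}$.
\end{itemize}
\end{Coro}

\noindent By (iii), the tail index can be estimated consistently, uniformly over the model, if and only if a regression function in $\G_1$ can.

The value $-1$ has an informal explanation. The thresholds may be badly wrong on a fraction $\omega\approx\psi(1)^2$ of the design. At level $z$, these points can produce $\omega z$ times the nominal number of exceedances. The correction fitted at that level is of order $z^\rho$ at most, so the damage to its squared error is of order $\omega z^{1+\rho}$. This does not grow with $z$ exactly when $\rho\leq-1$. The next theorem shows that no estimator escapes the effect of such points.

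\begin{Theo}\label{hidden}
Suppose that $z^\rho\G_1\subset\G_z$ for all $z\geq1$ and that $A\geq12(1+\beta)$. Let $0<\omega\leq1/32$, and let $S$ contain each design point independently with probability $\omega$. If its indicator satisfies $\Prob(\one_S\in\G_1)\geq3/4$, then
$$
R_n\geq c\,\omega^{\frac{\beta}{(1+\beta)(1-6/A)}} .
$$
\end{Theo}

\section{Discussion on the choice of the class}\label{secdisc}

In this section, $\G$ is a class of radius one and $\G_z=z^\rho\G$. By scaling,
\begin{equation}\label{scaling}
\psi(z)=z^{-\beta}\,r(\G,z^{\beta+1/2}).
\end{equation}

\subsection{When the regression rate is attained}

If the terms $\psi(e^j)$ decrease geometrically, Corollary~\ref{main}(i) loses no logarithm. In view of~(\ref{scaling}), this gives the following result.

\begin{Coro}\label{free}
Let $\rho<-1$. Suppose that $r(\G,\sigma)\leq B\sigma^\kappa r(\G,1)$ for all $\sigma\geq1$, with $\kappa<2\beta/(1+2\beta)$. Then $R_n\asymp r(\G,1)$, with constants depending only on $A$, $\rho$, $B$ and $\kappa$.
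\end{Coro}

\noindent The unknown slowly varying function then costs only a constant factor. The dimension of $E$ plays no role, and $r(\G,1)$ may tend to zero arbitrarily slowly. For an $\alpha$-H\"older ball on a regular grid of $[0,1]^p$, the classical rate $r(\G,\sigma)\asymp\min\{1,(\sigma^2/n)^{\alpha/(2\alpha+p)}\}$ yields $R_n\asymp n^{-\alpha/(2\alpha+p)}$ whenever $|\rho|>\max(1,\alpha/p)$. This is the counterpart, in quadratic loss, of~\cite[Corollary~2]{GG} without the exact Pareto assumption.

\subsection{The range $-1<\rho<0$}

Consider a sequence of classes, indexed by $n$, with regression exponent $\nu\in(0,1/2)$:
\begin{itemize}
\item[{\bf (B)}] $r(\G,1)\geq n^{-\nu-o(1)}$, and $r(\G,\sigma)\leq n^{o(1)}(\sigma^2/n)^\nu$ uniformly in $1\leq\sigma^2\leq n$.
\end{itemize}
Introduce
$$
\tau_+=\min\left\{\nu,\frac{\beta}{1+2\beta}\right\},\qquad
\tau_-=\min\left\{\tau_+,\frac{2\nu\beta}{1+\beta}\right\}.
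$$

\begin{Coro}\label{sandwich}
Under {\bf (B)}, $\ n^{-\tau_+-o(1)}\leq R_n\leq n^{-\tau_-+o(1)}$.
\end{Coro}

\noindent We have $\tau_-<\tau_+$ if and only if $\rho>-1$ and $\nu<(1+\beta)/(2+4\beta)$. The latter inequality then holds for all $\nu\leq1/3$. To describe the gap, say that $R_n$ {\it has exponent $\tau$} if $R_n\leq n^{-\tau+o(1)}$ for every $A$ and if, for every $\tau'>\tau$, there is an $A$ such that $R_n\geq n^{-\tau'}$ for all large $n$.

\begin{prop}\label{range}
Let $0<\nu<1/2$ and $2\nu\leq b\leq1$. Let $\G$ be the set of $g\in[-1,1]^n$ of the form
$$
g=m\one+g'+g'',\qquad|m|\leq1,\quad\max_i|g'(x_i)|\leq n^{-\nu},\quad\langle\one,|g''|\rangle\leq n^{-b}.
$$
Whatever $b$ is, $r(\G,\sigma)\asymp\min\{1,n^{-\nu}+\sigma n^{-1/2}\}$ for $\sigma\geq1$, so that {\bf (B)} holds. Moreover, $R_n$ has exponent $\min\{\tau_+,\,b\beta/(1+\beta)\}$.
\end{prop}

\noindent As $b$ varies, this exponent takes every value in $[\tau_-,\tau_+]$. Hence Corollary~\ref{sandwich} cannot be improved uniformly in $A$, and {\it the regression exponent determines the tail index exponent for all classes satisfying {\bf (B)} if and only if $\rho\leq-1$}. For $\rho>-1$, we do not have a formula for the risk of each individual class. The worst case does, however, occur in a standard model for spatial data with edges.

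\begin{Coro}\label{tv}
Let the design be a $\sqrt n\times\sqrt n$ grid, and let ${\rm TV}(g)$ be the sum of $|g(x)-g(x')|$ over its edges. For $\G=\{g\in[-1,1]^n:{\rm TV}(g)\leq\sqrt n\}$, condition {\bf (B)} holds with $\nu=1/4$ and $R_n$ has exponent
$$
\tau_-=\min\left\{\frac14,\frac{|\rho|}{2+2|\rho|}\right\}.
$$
\end{Coro}

\subsection{Unknown second order parameter}

The estimator~(\ref{est}) depends on $\rho$. Lepski's method~\cite{Lepski} removes this dependence at a logarithmic cost.

\begin{prop}\label{adapt}
Let $I\subset(-\infty,0)$ be a compact interval and $n\geq3$. There is an estimator, depending only on $\G$, $A$ and $I$, whose risk under {\bf (A.1)}--{\bf (A.3)} is at most $C(\log n)^3\{\Psi+\psi(1)^{2\beta/(1+\beta)}\}$ for every $\rho\in I$. Here $C$ depends only on $A$ and $I$.
\end{prop}

\section{Proofs}\label{secproofs}

We write $T_i=\log Y_i$, $Q(s)=\log U(e^s,.)\in\R^n$ and $Q_k=Q(k)$. The variable $T_i$ is distributed as the $i$th coordinate of $Q({\cal E})$, with ${\cal E}$ standard exponential. Condition {\bf (A.1)} says that each coordinate of $Q$ has slopes in $[1/A,A]$ on $[\log2,\infty)$. Condition {\bf (A.3)} reads
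\begin{equation}\label{incr}
Q(s+v)-Q(s)-v\gamma\in A\G_{e^s},\qquad s\geq\log2,\quad0\leq v\leq1.
\end{equation}
We shall use the following elementary fact. For $\chi,y,B\geq0$ and $L=\log(e+\chi)+y$,
\begin{equation}\label{elem}
\chi^2\leq C\{1+B+(1+\chi)L^{1/2}+L\}\quad\mbox{implies}\quad\chi^2\leq C'(1+B+y).
\end{equation}

\subsection{Preliminary results}

The first lemma belongs to the local entropy theory of~\cite{Birge,YB,Neykov}. We prove it in the form needed here.

\begin{Lem}\label{entropy}
Let $K$ be a class of radius $a$, $0<\sigma\leq a\sqrt n$ and $\eps=\eps(K,\sigma)$. The constants below are absolute.
\begin{itemize}
\item[(i)] $n\eps^2/\sigma^2\geq\log2$.
\item[(ii)] For $f\in K$, put $\Lambda(g)=16n\eps^2\sigma^{-2}\log(e+\|g-f\|/\eps)$. Then $\sum_{g\in\Net(K,\sigma)}e^{-\Lambda(g)}\leq1$.
\item[(iii)] In any experiment $(P_g)_{g\in K}$ with ${\rm KL}(P_g,P_f)\leq n\|g-f\|^2/\sigma^2$, the minimax risk for $g$ is at least $c\eps$.
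\item[(iv)] $c\eps\leq r(K,\sigma)\leq C\eps$.
\end{itemize}
\end{Lem}

\pf{} Shrinking a configuration towards the center of its ball shows, by convexity, that $N(\eta)=N(K,\eta)$ is non-increasing. For $\eta\leq a$, the points $0$ and $\eta\one$ give $N(\eta)\geq2$, and (i) follows.

(ii) An $\eta$-separated subset of $K$ has at most $N(\eta)^l$ points in a ball of radius $4^l\eta$ centered in $K$. This is the definition for $l=1$. The induction step holds because the part of $K$ in a ball of radius $4^{l+1}\eta$ is covered by at most $N(4^l\eta)\leq N(\eta)$ balls of radius $4^l\eta$ centered in $K$. Take $\eta=2\eps$ and $H=4n\eps^2/\sigma^2$, so that $H\geq\max\{1,\log N(\eta)\}$. Let $l(g)$ be the least $l\geq1$ with $\|g-f\|\leq4^l\eta$. Then $l(g)\leq2\log(e+\|g-f\|/\eps)$, whence
$$
\sum_ge^{-\Lambda(g)}\leq\sum_ge^{-2Hl(g)}\leq\sum_{l\geq1}e^{-Hl}\leq1.
$$

(iii) Take $\eta=\eps/24$. Then $\log N(\eta)\geq\log N(\eps/2)>144n\eta^2/\sigma^2$. We thus have $N(\eta)\geq2$ points, with mutual distances at least $\eta$, whose laws have divergence at most $16n\eta^2/\sigma^2\leq\frac18\log N(\eta)$ from one common law. By Fano's inequality, or by Pinsker's if $N(\eta)=2$, any test between them has average error at least $1/5$. This proves (iii) and the lower bound in (iv).

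(iv) Let $f$ be the regression function. Let $\hat g$ be a net point closest to the data, and $g^\circ$ a net point with $\|g^\circ-f\|\leq2\eps$. Then $\|\hat g-f\|^2\leq4\eps^2+2\sigma\langle\hat g-g^\circ,W\rangle$. By (ii), with probability at least $1-e^{-y}$, all net points satisfy
$$
\langle g-g^\circ,W\rangle\leq\|g-g^\circ\|\{2(\Lambda(g)+y)/n\}^{1/2}.
$$
By (i) and~(\ref{elem}) with $\chi=\|\hat g-f\|/\eps$, we get $\chi^2\leq C(1+y)$. It remains to integrate in $y$.\CQFD

The next two lemmas control the effect of the estimated thresholds. For $k\geq1$ and $q\in3Ak\G_1$, put
$$
V_k(q)=e^{-k}\{\xi_k(q)-\xi_k(Q_k)\},\qquad v_k(q)=\E V_k(q).
$$
By {\bf (A.2)} and~(\ref{incr}), $Q_k\in3Ak\G_1$.

\begin{Lem}\label{moments}
Let $V$, $v$ and $\delta$ be the $i$th coordinates of $V_k(q)$, $v_k(q)$ and $q-Q_k$. Then
$$
|V|\leq6Ak,\qquad0\leq v\leq C\delta^2,\qquad\delta^2\leq Cke^kv,\qquad\E V^2\leq Ckv.
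$$
\end{Lem}

\pf{} Let $u=e^{-k}$, $t_0=Q_k(x_i)$ and $\bar F_i(t)=\Prob(T_i>t)$. Since $k-1/4>\log2$, {\bf (A.1)} gives $\bar F_i(t_0)=u$ and
\begin{equation}\label{bilip}
cu|t-t'|\leq|\bar F_i(t)-\bar F_i(t')|\leq Cu|t-t'|\quad\mbox{if }|t-t_0|,|t'-t_0|\leq\frac1{4A}.
\end{equation}
As $\bar F_i$ is monotone and bounded, $cu\min(|h|,1)\leq|\bar F_i(t_0+h)-u|\leq C|h|$ for all real $h$. Let $I$ be the interval with endpoints $t_0$ and $t_0+\delta$. We have
$$
V=\int_{t_0}^{t_0+\delta}(u-\mathbb{I}\{T_i>t\})\,dt,\qquad v=\int_I|\bar F_i(t)-u|\,dt .
$$
Hence $|V|\leq|\delta|\leq6Ak$ and $cu\min(\delta^2,|\delta|)\leq v\leq C\delta^2$, which gives the first three claims. By the Cauchy--Schwarz inequality,
$$
\E V^2\leq|\delta|\int_I(u+\bar F_i(t))\,dt\leq|\delta|v+2u\delta^2\leq Ckv.
$$
This is the last claim.\CQFD

\begin{Lem}\label{pilot}
Let ${\cal W}\subset[-1,1]^n$ be a finite deterministic set, with weights $\Lambda'$ such that $\sum_{w\in{\cal W}}e^{-\Lambda'(w)}\leq1$. For $y\geq0$, with probability at least $1-4e^{-y}$,
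$$
|\langle w,V_k(\hat q_k)\rangle|\leq Ck^2\eps_0^2(1+y)+Ck\Lambda'(w)/n\qquad\mbox{for all }w\in{\cal W}.
$$
\end{Lem}

\pf{} Write $\bar v(q)=\langle\one,v_k(q)\rangle$. For fixed $q$ and $w$, Lemma~\ref{moments} and Bernstein's inequality give, with probability at least $1-2e^{-y'}$,
\begin{equation}\label{bern}
|\langle w,V_k(q)-v_k(q)\rangle|\leq\bar v(q)/4+C_1ky'/n,
\end{equation}
where $C_1\geq1$. Give $q\in3Ak\Net_0$ the weight $\Lambda(q)$ that Lemma~\ref{entropy}(ii) assigns to $q/(3Ak)$ when $f=Q_k/(3Ak)$. Since $\|q-Q_k\|^2\leq Cke^k\bar v(q)$,
$$
\Lambda(q)/n\leq16\eps_0^2\{Ck+\log(1+\bar v(q)/\eps_0^2)\}.
$$
The inequality $\log(1+t)\leq\theta t+\log(1/\theta)$, with $\theta=1/(64C_1k)$, then yields
$$
C_1k\Lambda(q)/n\leq\bar v(q)/4+Ck^2\eps_0^2 .
$$
Apply~(\ref{bern}) with $y'=\Lambda(q)+\Lambda'(w)+y$, and recall that $1/n\leq C\eps_0^2$. With probability at least $1-2e^{-y}$, for all $q$ and $w$,
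\begin{equation}\label{unif}
|\langle w,V_k(q)-v_k(q)\rangle|\leq\bar v(q)/2+Ck^2\eps_0^2(1+y)+Ck\Lambda'(w)/n .
\end{equation}
With the same probability, this also holds for $w=\one$ with $\Lambda'=0$.

There is $q^\circ\in3Ak\Net_0$ with $\bar v(q^\circ)\leq C\|q^\circ-Q_k\|^2\leq Ck^2\eps_0^2$. By definition of $\hat q_k$, we have $\langle\one,V_k(\hat q_k)\rangle\leq\langle\one,V_k(q^\circ)\rangle$. Using~(\ref{unif}) with $w=\one$ on both sides gives $\bar v(\hat q_k)\leq Ck^2\eps_0^2(1+y)$. Finally, $v_k(q)$ has non-negative coordinates, so $|\langle w,v_k(q)\rangle|\leq\bar v(q)$. The result follows from~(\ref{unif}) at $q=\hat q_k$.\CQFD

\subsection{Proofs of main results}

\pf{ of Theorem~\ref{upper}} {\it Step 1: the telescoping sum.} Put
$$
M_k=\E\,\xi_k(Q_k)=\int_0^\infty Q(k+v)e^{-v}dv,
$$
$d_0=M_2-M_1$, and $d_j=M_{j+2}-2M_{j+1}+M_j$ for $j\geq1$. The classes are closed, convex and nested, so~(\ref{incr}) gives $M_{k+1}-M_k-\gamma\in A\G_{e^k}$. Therefore $d_j\in2A\G_{e^j}$ for all $j\geq0$, and
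\begin{equation}\label{trunc}
\Big\|\sum_{j=0}^Jd_j-\gamma\Big\|=\|M_{J+2}-M_{J+1}-\gamma\|\leq Ae^{-\beta(J+1)}\leq C\eps_J .
\end{equation}
The last inequality follows from $e^{(1+2\beta)(J+1)}>n$ and Lemma~\ref{entropy}(i). The choice of $J$ ensures that Lemma~\ref{entropy} applies to $(\G_{e^j},e^{j/2})$ for all $j\leq J$. Also, $Q(s)\in A(2+2s)\G_1$ for $s\geq1$, so $M_1\in6A\G_1$.

{\it Step 2: one increment.} Fix $j\leq J$. Put $a=e^{-\beta j}$, $f=d_j/(6A)$ and $\hat g=\hat d_j/(6A)$. Let $g^\circ\in\Net_j$ be within $2\eps_j$ of $f$, and let $\Lambda$ be the weights of Lemma~\ref{entropy}(ii) on $\Net_j$. With $\zeta_k=\xi_k(Q_k)-M_k$, we have $\hat\xi_k-M_k=\zeta_k+e^kV_k(\hat q_k)$. The definition of $\hat d_j$ thus gives
\begin{equation}\label{basic}
\|\hat g-f\|^2\leq4\eps_j^2+C\sum_{k=\max(j,1)}^{j+2}\Big\{|\langle\hat g-g^\circ,\zeta_k\rangle|+e^k|\langle\hat g-g^\circ,V_k(\hat q_k)\rangle|\Big\}.
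\end{equation}
By {\bf (A.1)}, $\E(T_i-Q_k(x_i))_+^m\leq m!\,A^me^{-k}$ for all integers $m\geq1$. We apply the moment form of Bernstein's inequality to the first term in braces. To the second we apply Lemma~\ref{pilot}, with the vectors $w=(g-g^\circ)/(2a)$ and weights $\Lambda(g)$. With probability at least $1-Ce^{-y}$, for all $g\in\Net_j$ and all $k$ in the sum,
\begin{eqnarray*}
|\langle g-g^\circ,\zeta_k\rangle|&\leq&C\|g-g^\circ\|\Big\{\frac{e^j(\Lambda(g)+y)}n\Big\}^{1/2}+Ca\,\frac{e^j(\Lambda(g)+y)}n,\\
e^k|\langle g-g^\circ,V_k(\hat q_k)\rangle|&\leq&Cae^j(j+1)^2\eps_0^2(1+y)+Ca(j+1)\frac{e^j\Lambda(g)}n .
\end{eqnarray*}
Put $\chi=\|\hat g-f\|/\eps_j$ and $L=\log(e+\chi)+y$. By Lemma~\ref{entropy}(i), $e^j(\Lambda(\hat g)+y)/n\leq C\eps_j^2L$. Moreover, $\|\hat g-g^\circ\|\leq(\chi+2)\eps_j$ and $a(j+1)\leq C$. Divide~(\ref{basic}) by $\eps_j^2$ and apply~(\ref{elem}). On the same event,
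\begin{equation}\label{level}
\|\hat d_j-d_j\|\leq C(1+y)^{1/2}\Big(\eps_j+\min\big\{(j+1)e^{(1-\beta)j/2}\psi(1),\,e^{-\beta j}\big\}\Big).
\end{equation}
Here we also used $\eps_0\leq C\psi(1)$ and the trivial bound $\|\hat d_j-d_j\|\leq12Aa$. The same argument bounds $\|\hat M_1-M_1\|$ by the right-hand side of~(\ref{level}) with $j=0$.

{\it Step 3: summation.} Integrate~(\ref{level}) in $y$, sum over $j$ by Minkowski's inequality, and use~(\ref{trunc}) and $\eps_j\leq C\psi(e^j)$. It remains to bound the sum of the minima. Splitting it at $j=\frac2{1+\beta}\log(1/\psi(1))$ shows that it is at most
\begin{equation}\label{minima}
C\max\big\{\psi(1),\psi(1)^{2\beta/(1+\beta)}\big\}\log^2(e/\psi(1)).
\end{equation}
This is the required bound if $\beta\leq1$. If $\beta>1$, the series $\sum_j(j+1)e^{(1-\beta)j/2}$ converges, and the sum is at most $C\psi(1)$.

{\it Step 4: quantiles.} Let $s=\log z\geq J+1$. Summation by parts gives
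$$
M_1+\sum_{j=0}^J(s-2-j)d_j=M_{J+1}+(s-J-2)(M_{J+2}-M_{J+1}).
$$
By~(\ref{incr}), $Q(s')=Q_{J+1}+(s'-J-1)\gamma+O(e^{-\beta J})$ in every coordinate, uniformly in $s'\geq J+1$. The right-hand side above is thus $Q(s)+O(se^{-\beta J})$. Since $|s-2-j|\leq s$ for $j\leq J$, Steps~2 and~3 complete the proof.\CQFD

\pf{ of Theorem~\ref{lower}} We modify a Pareto distribution above a threshold, as in~\cite{HW}. Let $z_n=n^{1/(1+2\beta)}$, $1\leq z\leq z_n$ and $s_0=\log z$. For $g\in\G_z$, let $P_g$ be the law of the sample when
$$
Q(s)=s\one+(s-s_0)_+\,g/2 .
$$
The tail index is $\gamma_g=\one+g/2$, and {\bf (A.1)} and {\bf (A.2)} hold since $A\geq2$. The left-hand side of~(\ref{incr}) vanishes for $s\geq s_0$ and lies in $\G_z\subset\G_{e^s}$ for $s<s_0$. Thus {\bf (A.3)} holds as well.

The law of $T_i$ below $s_0$ does not depend on $g$. With probability $1/z$, $T_i$ exceeds $s_0$, and the excess is then exponential with mean $\gamma_g(x_i)\geq1/2$. From $t-1-\log t\leq(t-1)^2/t$ we obtain
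$$
{\rm KL}(P_g,P_f)\leq\frac1z\sum_i\frac{(\gamma_g(x_i)-\gamma_f(x_i))^2}{\gamma_g(x_i)\gamma_f(x_i)}\leq\frac{n\|g-f\|^2}z .
$$
Lemma~\ref{entropy}(iii) and (iv) give $R_n\geq c\psi(z)$. Finally, for $z>z_n$, Lemma~\ref{entropy}(i) and (iv) give
\begin{equation}\label{top}
\psi(z)\leq z_n^{-\beta}=(z_n/n)^{1/2}\leq C\psi(z_n),
\end{equation}
so these values of $z$ are covered too.\CQFD

\pf{ of Corollary~\ref{main}} The lower bounds follow from Theorem~\ref{lower}. Since $\psi(e^j)\leq\min(\Psi,e^{-\beta j})$, the sum in Theorem~\ref{upper} is at most $C\Psi\log(e/\Psi)$. The last term of that theorem is at most $C\psi(1)$ if $\beta>1$, and at most $C\Psi\log^2(e/\Psi)$ if $\beta=1$. This proves (i) and (ii).

For $\lambda\geq1$, $r(K,\lambda\sigma)=\lambda r(K/\lambda,\sigma)\leq\lambda r(K,\sigma)$. Hence $\psi(e^j)\leq\min\{e^{j/2}\psi(1),e^{-\beta j}\}$. The sum of these terms is at most $C\psi(1)^{2\beta/(1+2\beta)}$, and so is the last term of Theorem~\ref{upper}. This proves (iii).\CQFD

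\pf{ of Theorem~\ref{hidden}} We build two mixtures that coincide, a device familiar from Huber's contamination model, see~\cite{CGR}. Here the contaminating laws must themselves satisfy the second order condition.

Let $\theta=6/A$, so that $\theta(1+\beta)\leq1/2$. Define $s_0$ and $\eta$ by
$$
e^{-(1+\beta)(1-\theta)s_0}=\omega,\qquad\eta=(\theta/4)e^{-\beta s_0}.
$$
For $t\geq0$, put
$$
\bar P_0(t)=e^{-t},\quad\bar P_1(t)=e^{-t-\eta(t-s_0)_+},\quad\bar H_0(t)=e^{-\theta t},\quad\bar H_1=\bar H_0+\frac{1-\omega}\omega(\bar P_0-\bar P_1).
$$
By construction,
\begin{equation}\label{mix}
(1-\omega)\bar P_0+\omega\bar H_0=(1-\omega)\bar P_1+\omega\bar H_1 .
\end{equation}
Write $\bar H_1(t)=e^{-\theta t}(1+m(t))$. The function $m$ is non-negative and vanishes on $[0,s_0]$. For $t=s_0+v$ with $v>0$,
\begin{eqnarray*}
m(t)+|m'(t)|&\leq&\omega^{-1}\eta\,e^{-(1-\theta)t}(1+2v)\\
&=&\frac\theta4e^{-\beta\theta t}e^{-(1-\theta-\beta\theta)v}(1+2v)\ \leq\ \frac\theta2e^{-\beta\theta t}.
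\end{eqnarray*}
Thus $\bar H_1$ is a survival function, and its hazard rate $\theta-m'/(1+m)$ is within $(\theta/2)e^{-\beta\theta t}$ of $\theta$. The derivative of its quantile function at $s=-\log\bar H_1(t)$ is the reciprocal of this hazard rate, and $s\leq\theta t$. Consequently, each of the four laws, taken as the law of $\log Y$, satisfies
$$
Q(0)=0,\qquad1/2\leq Q'(s)\leq2/\theta,\qquad|Q'(s)-\gamma|\leq\theta^{-1}e^{-\beta s}\quad\mbox{a.e.}
$$
The tail indices are $\gamma_0=1$ for $\bar P_0$, $\gamma_1=1/(1+\eta)$ for $\bar P_1$, and $1/\theta$ for $\bar H_0$ and $\bar H_1$.

For $h\in\{0,1\}$, let model $(h,S)$ give $T_i$ the survival function $\bar H_h$ if $x_i\in S$, and $\bar P_h$ otherwise. The vectors in {\bf (A.2)} have the form $a_1\one+(a_2-a_1)\one_S$ with $|a_1|,|a_2|\leq2/\theta$. Those in {\bf (A.3)} have the same form, multiplied by $z^\rho$. Since $A=6/\theta$, the model satisfies {\bf (A.1)}--{\bf (A.3)} whenever $\one_S\in\G_1$. Call $S$ good if $\one_S\in\G_1$ and $|S|\leq n/4$. By Markov's inequality, $S$ is good with probability at least $5/8$.

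When $S$ is drawn at random, the law of the sample is the same for $h=0$ and $h=1$, by~(\ref{mix}). Let $\hat\gamma$ be any estimator and $\Delta=\gamma_0-\gamma_1\geq\eta/2$. Let $\Omega_h$ be the event that more than $n/2$ coordinates of $\hat\gamma$ are at distance less than $\Delta/2$ from $\gamma_h$. The two events are disjoint, so $\Prob(\Omega_h)\leq1/2$ for some $h$. For this $h$, there is then a good $S$ such that $\Omega_h$ fails with probability at least $1/8$ under model $(h,S)$. When it fails, at least $n/4$ coordinates outside $S$ have an error of at least $\Delta/2$, so $\|\hat\gamma-\gamma\|\geq\Delta/4$. Hence $R_n\geq c\eta$, which is the claim.\CQFD

\pf{ of Corollary~\ref{sandwich}} By~(\ref{scaling}) and {\bf (B)}, $\psi(z)\leq n^{o(1)}z^{-\beta}(z^{1+2\beta}/n)^\nu$ on $[1,z_n]$. This power of $z$ is largest at an endpoint. With~(\ref{top}) and $\psi(1)=n^{-\nu+o(1)}$, we get $\Psi=n^{-\tau_++o(1)}$. Theorems~\ref{upper} and~\ref{lower} give the result.\CQFD

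\pf{ of Proposition~\ref{range}} Since $|g''|\leq3$, we have $\|g-m\one\|\leq Cn^{-\nu}$. The sample mean and the zero estimator give the upper bound on $r(\G,\sigma)$. The lower bound holds because $\G$ contains the cube $[-n^{-\nu},n^{-\nu}]^n$ and the constants in $[-1,1]$.

Let $\tau=\min\{\tau_+,b\beta/(1+\beta)\}$. The lower bound on $R_n$ follows from Corollary~\ref{sandwich} and from Theorem~\ref{hidden} with $\omega=n^{-b}/32$, whose hypothesis holds by Markov's inequality.

For the upper bound, let $k=\lceil\tau\beta^{-1}\log n\rceil$, $u=e^{-k}$ and $\Delta=n^{-\tau}\log^2n$. By the definition of $\tau$,
$$
kn^{-\nu}=o(\Delta),\qquad kn^{-b}=o(u\Delta),\qquad nu\Delta^2\geq c\log^4n .
$$
Write $Q_k=m_k\one+3Ak(g'+g'')$, with $g'$ and $g''$ as in the statement. By~(\ref{bilip}) and $0\leq\bar F_i\leq1$, for large $n$,
\begin{eqnarray*}
\bar F_i(m_k+\Delta)&\leq&u(1-c\Delta)+Ck|g''(x_i)|,\\
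\bar F_i(m_k-\Delta)&\geq&u(1+c\Delta)-Ck|g''(x_i)| .
\end{eqnarray*}
Sum over $i$ and apply Chernoff's inequality to the two exceedance counts. With probability $1-o(1/n)$, the $\lceil nu\rceil$th largest $T_i$ is within $\Delta$ of $m_k$. The same holds at level $k+1$. By~(\ref{incr}), $\|\gamma-(m_{k+1}-m_k)\one\|\leq Ae^{-\beta k}+Ckn^{-\nu}\leq C\Delta$. The difference of the two order statistics, truncated to $[0,A]$, therefore has risk at most $C\Delta$.\CQFD

\pf{ of Corollary~\ref{tv}} H\"utter and Rigollet~\cite{HR} prove that, on the planar grid, the total variation denoiser satisfies
$$
\|\hat g-g\|^2\leq Cn^{-1}\{\sigma\,{\rm TV}(g)+\sigma^2\}\log^2n
$$
with probability at least $1-2/n$. Truncating it to $[-1,1]$ gives $r(\G,\sigma)\leq C(\sigma^2/n)^{1/4}\log n$ for $1\leq\sigma^2\leq n$. The class contains every $g\in[-1,1]^n$ supported in a fixed set of $\lfloor\sqrt n/4\rfloor$ points, so $r(\G,1)\geq cn^{-1/4}$. This is {\bf (B)} with $\nu=1/4$.

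For $\omega=1/(32\sqrt n)$, we have $\E\,{\rm TV}(\one_S)\leq4n\omega=\sqrt n/8$. Theorem~\ref{hidden} then applies, by Markov's inequality. Combine it with Corollary~\ref{sandwich} and let $A\to\infty$.\CQFD

\pf{ of Proposition~\ref{adapt}} Put
$$
B(\beta)=\sup_{1\leq\sigma\leq\sqrt n}\sigma^{-2\beta/(1+2\beta)}r(\G,\sigma)+r(\G,1)^{2\beta/(1+\beta)} .
$$
By~(\ref{scaling}), $B(\beta)\leq\Psi+\psi(1)^{2\beta/(1+\beta)}$. The function $B$ is non-increasing. Since $r(\G,1)\geq cn^{-1/2}$, it changes by a bounded factor when $\beta$ moves by $1/\log n$.

Take the grid of step $1/\log n$ in $-I$ that starts at its left endpoint. Let $\hat\gamma_{n,\beta'}$ be the estimator~(\ref{est}) for the grid value $\beta'$. Select the largest grid value $\hat\beta$ such that
$$
\|\hat\gamma_{n,\hat\beta}-\hat\gamma_{n,\beta'}\|\leq2(\log n)^3B(\beta')\quad\mbox{for all grid values }\beta'\leq\hat\beta .
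$$
Let $\beta^\circ$ be the largest grid value not exceeding the true $\beta$. The distribution satisfies {\bf (A.1)}--{\bf (A.3)} for all $\beta'\leq\beta^\circ$. The constants in~(\ref{trunc}), (\ref{level}) and~(\ref{minima}) are uniform over $I$. Take $y=2\log n$ in~(\ref{level}). For large $n$, with probability at least $1-1/n$, we have $\|\hat\gamma_{n,\beta'}-\gamma\|\leq(\log n)^3B(\beta')$ for all grid values $\beta'\leq\beta^\circ$. On this event $\hat\beta\geq\beta^\circ$, and so $\|\hat\gamma_{n,\hat\beta}-\gamma\|\leq3(\log n)^3B(\beta^\circ)$.

All the estimators are bounded by a constant, and $B\geq cn^{-1/2}$. The complementary event and the small values of $n$ therefore only affect the constant.\CQFD

\end{document}
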